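# Short Convergence Proofs for an Interval Method of Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval method of Görges and Ratschek consists of a local descent phase and a global phase that moves a box of fixed size. For locally Lipschitz functions with bounded level sets, they proved that both phases terminate, the first whenever its tolerance is positive. We give short proofs of their two convergence theorems, with unchanged assumptions and conclusions. For the global phase, it suffices to minimize the objective function over the closure of the union of all computed inclusions. For the local phase, a penalized minimization along the search ray replaces the mean value theorem.

**Key words:** Finite termination, Global optimization, Interval methods, Nonsmooth optimization

**AMS subject classification:** 90C26, 90C30, 65K05

## 1. Introduction

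Let $f:\mathbf R^n\to\mathbf R$ be locally Lipschitz, and consider the problem

$$\min f(x).$$

Throughout the paper we assume that

$$\{x\in\mathbf R^n: f(x)\le f(y)\}\ \text{ is bounded for every } y\in\mathbf R^n. \tag{1}$$

Görges and Ratschek [6] look for local solutions in two phases. The *local* phase encloses the subgradients of $f$ over a small cube in a box, and searches in the direction opposite to the shortest vector $g_k$ of that box. The *global* phase encloses the minimizers of $f$ over a cube, and moves the cube as long as the inclusion is narrow and touches its boundary.

Their main result also has two parts. In any infinite run of the local phase, $g_k\to0$ [6, Theorem 4.1], and the global phase stops after finitely many iterations [6, Theorem 4.2]. We prove both parts without using any result of [6].

The first part goes back to the descent estimate of Goldstein [5]. The shortest treatment we know derives that estimate from the projection inequality for convex sets and Lebourg's mean value theorem, and then adds up the decreases, cf. [4, Section 2] and [2, Section 2].

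For the second part we know of no proof other than the original one. Minimization over a moving neighborhood also occurs in the Boxstep method [9] and the ball-proximal point method [8]. Finite convergence of the latter is shown in [7] for a class of nonconvex functions, using a lower bound on the distance between every second iterate. That result assumes an alignment with a global minimizer and takes exact minimizers as centers, so it does not cover the present method.

Our proofs differ from the earlier ones as follows.

(i) For the global phase, the proof in [6] bounds the distance between consecutive centers from below and builds a strictly decreasing chain of function values. It then finds two nearly equal centers and shows that two associated inclusions are disjoint and lie in one cube, which contradicts the chain. We need none of these steps. We keep only the observation, also basic to [6], that an inclusion cannot miss a minimizer, and apply it to a single extremal point. This is the main simplification.

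(ii) For the local phase, we need no subsequences, no projection theorem and no mean value theorem. The nonsmooth chain rule behind Lebourg's theorem is thereby avoided too. We minimize $f$ plus a linear term along the search ray and take a one-sided difference quotient. This device is classical: it underlies the mean value theorem itself and Ekeland's principle [3], and the same auxiliary function is used in [4] to compute new subgradients. The gain here is smaller than in (i) and lies mainly in the prerequisites.

Sections 2 and 3 recall the two algorithms, and Section 4 contains the proofs. Algorithms and theorems carry the same numbers as in [6].

## 2. The local phase (how the descent step is chosen)

A *box* is a product of $n$ compact intervals, possibly degenerate. Its midpoint is denoted by $\operatorname{mid}(Z)$ and its largest edge length by $w(Z)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Fix $\epsilon>0$ and put $E=[-\epsilon/2,\epsilon/2]^n$.

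Clarke's directional derivative and subdifferential are

$$f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t},\qquad 
\partial f(x)=\{p: p^Td\le f^\circ(x;d)\text{ for all } d\}.$$

(The description by limits of gradients quoted in [6] gives the same set [1, Theorem 2.5.1].) Being finite and sublinear, $f^\circ(x;\cdot)$ is the support function of $\partial f(x)$, that is,

$$f^\circ(x;d)=\max\{p^Td: p\in\partial f(x)\}, \tag{2}$$

cf. [1, Proposition 2.1.2]. The proofs use nothing else from nonsmooth analysis.

**ALGORITHM 2.1** (local phase of [6]). Given $x_0\in\mathbf R^n$ and a tolerance $\delta\ge0$, do the following for $k=0,1,\dots$

*Step 1.* Put $X_k=x_k+E$, and take a box $F_k'$ that contains $\partial f(x)$ for all $x\in X_k$.

*Step 2.* Let $g_k$ be the element of $F_k'$ of least Euclidean norm. Stop if $\|g_k\|\le\delta$.

*Step 3.* Put $d_k=-g_k/\|g_k\|$.

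*Step 4.* Take a minimizer $t_k$ of $f(x_k+td_k)$ over $t>0$.

*Step 5.* Put $x_{k+1}=x_k+t_kd_k$.

We admit $\delta=0$ so that infinite runs are not excluded from the outset. Step 4 always has a solution, cf. Remark 4.1.

## 3. The global phase (how the cube is moved)

Given a cube $Y$, an interval branch and bound routine returns subboxes that cover the global minimizers of $f$ over $Y$. Let $Z$ be the smallest box containing these subboxes. All we need to know about the routine is that

$$Z\subseteq Y,\quad\text{and $Z$ contains every global minimizer of $f$ over $Y$.} \tag{3}$$

**ALGORITHM 3.1** (global phase of [6]). Given $y_0\in\mathbf R^n$, normally the last iterate of Algorithm 2.1, do the following for $k=0,1,\dots$

*Step 1.* Put $Y_k=y_k+E$, and compute a box $Z_k$ that satisfies (3) for $Y_k$.

*Step 2.* Stop if $Z_k\subseteq\operatorname{int}Y_k$.

*Step 3.* If $w(Z_k)\le\epsilon/4$, put $y_{k+1}=\operatorname{mid}(Z_k)$ and begin the next iteration.

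*Step 4.* Otherwise stop.

In [6], Step 3 also asks that $Z_k$ meet the boundary of $Y_k$, which is automatic once the test in Step 2 has failed. A stop in Step 2 guarantees a local minimizer of $f$ in $Z_k$, whereas a stop in Step 4 leaves the question open. As in [6], termination means reaching either stop. The optional further computations suggested there are not part of the theorem.

## 4. Convergence proofs

By (1), *$f$ attains its minimum on every nonempty closed set $C$*: choose $y\in C$ and minimize over the compact set $\{x\in C:f(x)\le f(y)\}$. In particular, $f$ is bounded below.

**THEOREM 4.1.** *Let $f$ be locally Lipschitz and satisfy (1). Then $g_k\to0$ in every infinite run of Algorithm 2.1.*

*Proof.* Each component $g_{k,i}$ is the point of the $i$-th interval of $F_k'$ nearest to zero. Hence $p_ig_{k,i}\ge g_{k,i}^2$ for all $p\in F_k'$. Summing over $i$ and using (2), we get

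$$f^\circ(x;d_k)\le-\|g_k\|\quad\text{for all }x\in X_k. \tag{4}$$

Fix $\mu>0$. Since $f$ is bounded below, the function $f(x_k+td_k)+\mu t$ has a minimizer $s_k$ over $t\ge0$. Put $z_k=x_k+s_kd_k$. Comparison with $t=0$, followed by Step 4 (and continuity, if $s_k=0$), gives

$$0\le\mu s_k\le f(x_k)-f(z_k)\le f(x_k)-f(x_{k+1}).$$

Thus $(f(x_k))$ is nonincreasing and hence convergent. So $s_k\to0$, and $z_k\in X_k$ for all large $k$.

The choice of $s_k$ also gives $f(z_k+td_k)-f(z_k)\ge-\mu t$ for $t>0$, so that $f^\circ(z_k;d_k)\ge-\mu$. By (4), $\|g_k\|\le\mu$ for all large $k$. As $\mu>0$ was arbitrary, $g_k\to0$. □

**COROLLARY 4.1.** *Under the same assumptions, Algorithm 2.1 terminates whenever $\delta>0$.*

*Proof.* An infinite run would have $\|g_k\|>\delta$ for all $k$. □

**REMARK 4.1.** The same device covers the inexact line search of [6, Remark 4.1]. Let $0<c<1$ and $0<\tau\le\epsilon/2$, and let $s$ minimize $f(x_k+td_k)+ct\|g_k\|$ over $[0,\tau]$. If $s<\tau$, then $f^\circ(x_k+sd_k;d_k)\ge-c\|g_k\|$, contrary to (4). Hence $s=\tau$, and $\tau$ passes the Armijo test

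$$f(x_k+\tau d_k)\le f(x_k)-c\tau\|g_k\|.$$

In particular, the minimum of $f$ on the closed search ray is attained at some $t>0$, as Step 4 requires.

Now fix $c$ and $t_{\min}\in(0,\epsilon/2]$, and let Step 4 accept any $t_k\ge t_{\min}$ that passes the test. We have just seen that such step lengths exist. In an infinite run, $c\,t_{\min}\|g_k\|\le f(x_k)-f(x_{k+1})\to0$.

We turn to the global phase.

**THEOREM 4.2.** *Let $f$ be locally Lipschitz and satisfy (1). Then Algorithm 3.1 stops after finitely many iterations.*

*Proof.* Suppose it does not. Then $w(Z_k)\le\epsilon/4$ and $y_{k+1}=\operatorname{mid}(Z_k)$ for all $k$. Let $z$ minimize $f$ over the closure of $\bigcup_k Z_k$.

In the maximum norm, some $Z_k$ has a point at distance less than $\epsilon/8$ from $z$, and that point is within $\epsilon/8$ of $y_{k+1}$. Therefore

$$\|z-y_{k+1}\|_\infty<\epsilon/4, \tag{5}$$

and $z\in Y_{k+1}$. The box $Z_{k+1}$ contains a global minimizer of $f$ over $Y_{k+1}$, and $f(z)$ does not exceed any value of $f$ on $Z_{k+1}$. So $z$ is such a minimizer as well, and $z\in Z_{k+1}$ by (3).

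Since $w(Z_{k+1})\le\epsilon/4$, it follows from (5) that $\|x-y_{k+1}\|_\infty<\epsilon/2$ for all $x\in Z_{k+1}$. Thus $Z_{k+1}\subseteq\operatorname{int}Y_{k+1}$, and the algorithm stops in Step 2, a contradiction. □

**REMARK 4.2.** Apart from (1), this proof needs only lower semicontinuity of $f$.

It also makes precise the suggestion in [6, Remark 4.2] that wider inclusions and other centers could be used. Fix $a,b\ge0$ with $a+b<\epsilon/2$. Let Step 3 continue only if $w(Z_k)\le a$, with any center $y_{k+1}$ such that $\|x-y_{k+1}\|_\infty\le b$ for all $x\in Z_k$. In the proof, take a point of some $Z_k$ at distance less than $\epsilon/2-a-b$ from $z$. Then (5) becomes $\|z-y_{k+1}\|_\infty<\epsilon/2-a$, and termination follows as before. For midpoints we have $b=a/2$, so that $\epsilon/4$ may be replaced by any fixed $a<\epsilon/3$.

If nothing but (3) is known about the inclusions, the bound $\epsilon/3$ cannot be improved.

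**EXAMPLE 4.1.** Let $n=1$, $f(x)=|x|$, $\epsilon=6$ and $a=2$. For the center $1$, the cube is $[-2,4]$, and $Z=[-2,0]$ satisfies (3). For the center $-1$, the cube is $[-4,2]$, and $Z=[0,2]$ satisfies (3). Each inclusion has width $\epsilon/3$, meets the boundary of its cube, and has the other center as its midpoint. With these inclusions the algorithm alternates between the two cubes forever.
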